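# Routing capacity of nonlinear networks at weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective dynamics can redirect information in a network. We ask how much information a nonlinear network can deliver, and whether fluctuations around a collective state are the best way to deliver it. We answer both questions to leading order in weak additive noise, for arbitrary smooth Lipschitz dynamics, a fixed time window, noisy receivers, and energy-limited senders without feedback. At noise intensity $\varepsilon$ and sender–receiver distance $\ell\ge1$, information is measured on the scale $\varepsilon^{-1/(2\ell+1)}$. For any number of senders and receivers, the rates achievable with exponentially small error are those of a family of linear Gaussian networks, one for each reference trajectory the senders can afford. For a single route we find the exact capacity, with a strong converse, as the value of a deterministic control problem. Every capacity-achieving code concentrates on the optimal trajectories of that problem. For routes between single nodes that converge or diverge, taking turns in windows set by the collective state gives the largest total rate.

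---

Cells, neural circuits and oscillator arrays must send signals to different targets at different times, although their wiring changes slowly. A long-standing proposal is that collective dynamics does the switching [1,2]. Kirst, Timme and Battaglia [3] made this proposal quantitative. They let small fluctuations "surf" on a reference trajectory, expanded delayed mutual information and transfer entropy around it, and showed that changing the trajectory changes the routing pattern.

That analysis assumes the mode of communication. It does not say how many messages can be delivered, or whether signals that spread over many different trajectories would deliver more. Existing capacity calculations treat static input–output relations [4], linear systems [5,6], or nonlinear systems replaced by their linear response to small inputs [7]. The closest rigorous result is due to Ibragimov and Khas'minskii [8]. They found the asymptotic capacity, with exponent $1/(2\ell+1)$, of a white-noise channel whose signals have an $\ell$-th derivative bounded in mean square. In network terms this is essentially a linear chain with constant gains. We know of no corresponding theorem for nonlinear recurrent networks.

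Here we prove such a theorem for weak additive noise on a fixed time window. The inputs have limited energy but need not be small. The dynamics may be strongly coupled, transient or chaotic. We show that the mechanism of [3] is optimal to leading order: every reliable code can be replaced by one that spends part of its energy steering the network along a single trajectory, and the rest on fluctuations around it. This reduction yields exact capacities for single, converging and diverging routes.

These results turn routing patterns into numbers of reliably delivered bits. They also expose an effect that linearization about the free dynamics misses. A sender can pay to open a route that the collective state has closed.

## I. Information Routing as a Coding Problem

Consider a network of $N$ variables, called nodes, on a fixed window $[0,T]$:

$$dX=\big[f(X)+u(t)\big]\,dt+\sqrt{\varepsilon}\,\varsigma\,dW,\qquad X(0)=x_0. \tag{1}$$

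Here $f$ is smooth and globally Lipschitz, $\varsigma$ is a constant matrix, and $W$ is a standard Brownian motion. Phase oscillator networks and Wilson–Cowan networks with sigmoidal input functions have this form. We write $x^u$ for the solution at $\varepsilon=0$, and $\|\cdot\|$ for the $L^2[0,T]$ norm. Logarithms are natural.

*Senders* $a$ control disjoint node sets $S_a$. The input $u$ vanishes outside these sets, and $u_a$ denotes its restriction to $S_a$. An input is *admissible* if $\|u_a\|^2\le E_a$ for every $a$.

*Receivers* $b$ observe the path of $X$ on node sets $R_b$. We assume that the noise covariance $Q_b=(\varsigma\varsigma^{\mathsf T})_{R_bR_b}$ is positive definite.

Draw a link $i\to k$ whenever $\partial_i f_k\not\equiv0$. Let $\ell$ be the length of a shortest path from any sender to any receiver, and assume $1\le\ell<\infty$. Put

$$n=\varepsilon^{-1/(2\ell+1)},\qquad G_{ba}(x)=Q_b^{-1/2}\big[Df(x)^\ell\big]_{R_bS_a}. \tag{2}$$

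The *gain* $G_{ba}$ sums the products of the state-dependent couplings over all paths of length $\ell$, in units of the receiver's noise. These assumptions hold throughout.

A *task* is a finite list of messages $j$, each with one sender and a nonempty set of intended receivers. In a *code*, the messages are independent and uniform on sets of sizes $M_j$. Each sender chooses its admissible input as a function of its own messages alone. Each receiver estimates its intended messages from the path it observes. The *error probability* is the probability that some estimate is wrong.

A sequence of codes along some sequence $\varepsilon\to0$ is *reliable* if its error probability is at most $e^{-cn}$ for some $c>0$. It has *rates* $r_j\ge0$ if $M_j\ge e^{r_jn}$. The *capacity region* $\mathcal R$ is the closure of the set of rate vectors of reliable sequences.

Borrowing the image of [3], we say that a sequence of codes *surfs on* an admissible input $v$ if $\|x^u-x^v\|_\infty\to0$ uniformly over the messages. Let $\mathcal R(v)$ be the capacity region for such sequences. The choice $v=0$ describes communication that leaves the free collective dynamics undisturbed.

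## II. Reduction to Collective Reference States

Let $Jw(t)=\int_0^t w$. To an admissible $v$ we associate the linear Gaussian network

$$dZ_b=\sum_a J^\ell\big[G_{ba}(x^v)\,w_a\big]\,dt+\sqrt\varepsilon\,d\beta_b,\qquad \|w_a\|^2\le E_a-\|v_a\|^2. \tag{3}$$

Sender $a$ chooses $w_a$, receiver $b$ observes $Z_b$, and the $\beta_b$ are standard Brownian motions. Let $\mathcal R_{\rm G}(v)$ be its capacity region for the same task.

**Theorem 1.** *For every task and every admissible $v$,*

$$\mathcal R(v)=\mathcal R_{\rm G}(v).\qquad\text{Moreover,}\qquad \mathcal R=\overline{\bigcup_{v\text{ admissible}}\mathcal R(v)}.$$

Thus nothing is lost by surfing on one reference trajectory that does not depend on the messages. The nonlinear dynamics enters only through the cost of that trajectory and the gains along it. A distant sender with no message of its own acts through $v$ as a remote control.

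The theorem does not follow from a small linearization error, because that error can be far larger than the noise. The proof shows instead that the *set of all possible errors* has small entropy. A receiver can try every candidate error at no cost in rate (Methods).

## III. Capacity of a Single Route

Take one sender with budget $E$, one receiver and one message. Sender and receiver may be whole modules. With $G=G_{ba}$, define

$$\Lambda(v)=\int_0^T\operatorname{tr}\big[(G^{\mathsf T}G)^{1/(2\ell)}\big]\big(x^v(t)\big)\,dt,$$

$$C(v)=\kappa_\ell\Big[\big(E-\|v\|^2\big)\,\Lambda(v)^{2\ell}\Big]^{\frac1{2\ell+1}},\qquad \kappa_\ell=\frac{\ell}{\pi}\Big(\frac{(2\ell+1)\pi}{2\ell}\Big)^{\frac1{2\ell+1}}. \tag{4}$$

For single nodes the integrand is $|G|^{1/\ell}$. Fix any $p\in(0,1)$, and let $M_\varepsilon$ be the largest size of a code with error probability at most $p$.

**Theorem 2.**

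*(i) For every admissible $v$, $\mathcal R(v)=[0,C(v)]$.*

*(ii) The maximum $C^*$ of $C(v)$ over admissible $v$ is attained, and*

$$\lim_{\varepsilon\to0}\ \varepsilon^{1/(2\ell+1)}\log M_\varepsilon=C^*. \tag{5}$$

*(iii) Suppose a sequence of codes has vanishing error probability and $n^{-1}\log M\to C^*$. For every $\delta>0$, all but a vanishing fraction of its codewords $u$ satisfy $\|x^u-x^v\|_\infty<\delta$ for some maximizer $v$.*

*(iv) Suppose codewords must satisfy $x^u\in\mathcal A$, where $\mathcal A$ is a closed set of continuous paths whose interior contains the free trajectory. Then every limit point of $n^{-1}\log M_\varepsilon$ lies between $\sup\{C(v):x^v\in\operatorname{int}\mathcal A\}$ and $\max\{C(v):x^v\in\mathcal A\}$.*

The limit (5) does not depend on $p$, which is the strong converse. It is positive exactly when some trajectory costing less than $E$ passes through a point with $G\neq0$. In that case the wiring fixes the exponent and the collective dynamics fixes the constant. Noise outside the receiver affects neither.

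## IV. Converging and Diverging Routes

The communication-through-coherence hypothesis [1] holds that rhythms open time windows in which selected routes transmit. The next theorem shows that such windows maximize the total rate when routes share an endpoint.

**Theorem 3.** *Let all senders and receivers be single nodes, and fix an admissible $v$.*

*(i) Suppose several senders each have one message for a common receiver. Write $g_a(t)$ for their gains along $x^v$, and $E_a'=E_a-\|v_a\|^2$. The largest total rate in $\mathcal R(v)$ is*

$$\sup_{(I_a)}\ \sum_a\kappa_\ell\Big[E_a'\Big(\int_{I_a}|g_a|^{1/\ell}dt\Big)^{2\ell}\Big]^{\frac1{2\ell+1}}, \tag{6}$$

*where $(I_a)$ ranges over partitions of $[0,T]$ into finite unions of intervals.*

*(ii) Suppose one sender has a separate message for each of several receivers, with gains $g_b(t)$ along $x^v$. The largest total rate in $\mathcal R(v)$ is*

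$$\kappa_\ell\Big[\big(E-\|v\|^2\big)\Big(\int_0^T\max_b|g_b|^{1/\ell}dt\Big)^{2\ell}\Big]^{\frac1{2\ell+1}}. \tag{7}$$

*Both values are approached by codes for (3) that use one route at a time.*

By Theorem 1, the supremum over $v$ gives the largest total rate among all codes. The optimality of serving the best route parallels known results for linear fading channels [9,10]. Here the network generates the fading itself, and the senders can steer it.

## V. Anisotropic Routing Between Two Oscillators

The basic example of [3] is a symmetric pair of phase oscillators. We give them independent noise ($\varsigma$ is the identity) and let oscillator 1 send to oscillator 2. The noiseless equations are

$$\dot\phi_1=\omega+\gamma(\phi_1-\phi_2)+u,\qquad \dot\phi_2=\omega+\gamma(\phi_2-\phi_1),$$

with $\gamma$ smooth and $2\pi$-periodic. The difference $\Delta=\phi_1-\phi_2$ obeys $\dot\Delta=\bar\gamma(\Delta)+u$, where $\bar\gamma(\Delta)=\gamma(\Delta)-\gamma(-\Delta)$. The gain has modulus $g(\Delta)=|\gamma'(-\Delta)|$.

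Start in a stable locked state $\Delta_*$, so that $\bar\gamma(\Delta_*)=0$ and $\bar\gamma'(\Delta_*)<0$. Let $I$ be a compact interval with $\Delta_*$ in its interior and no other zero of $\bar\gamma$. We require the noiseless phase difference to stay in $I$, so that signals do not switch the state. With $E=PT$, define the sustained capacity

$$\mathcal C(P)=\lim_{T\to\infty}\ \limsup_{\varepsilon\to0}\ T^{-1}\varepsilon^{1/3}\log M_\varepsilon .$$

**Corollary 4.** *This limit exists, is unchanged if $\limsup$ is replaced by $\liminf$, and equals*

$$\mathcal C(P)=\kappa_1\max_\rho\Big[\Big(P-\int\bar\gamma^2\,d\rho\Big)\Big(\int g\,d\rho\Big)^2\Big]^{1/3}, \tag{8}$$

*where $\rho$ ranges over probability measures on $I$. As $P\to0$,*

$$\mathcal C(P)\sim\begin{cases}\kappa_1\big(g(\Delta_*)^2P\big)^{1/3}&\text{if }g(\Delta_*)\ne0,\\[4pt] \kappa_1\left|\dfrac{\gamma''(-\Delta_*)\,P}{2\bar\gamma'(\Delta_*)}\right|^{2/3}&\text{if }g(\Delta_*)=0\text{ and }\gamma''(-\Delta_*)\ne0.\end{cases}$$

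In the second case, the linearization at $\Delta_*$ transmits nothing from 1 to 2. The nonlinear pair still has capacity of order $\varepsilon^{-1/3}$, and at small power the sender does best by spending half of it on holding the route open.

For example, $\gamma(\Delta)=\cos\Delta+\tfrac12\sin2\Delta+\tfrac12\cos2\Delta$ has stable states at $\pm\pi/2$. At small power the capacity is asymptotically $\kappa_1(4P)^{1/3}$ in the state $-\pi/2$, and $\kappa_1(P/2)^{2/3}$ in the state $\pi/2$.

## VI. Combinatorial Routing Without Crosstalk

Theorem 1 also verifies that a fixed network can act as a complete switchboard. Take a pacemaker $\phi_0$, senders $\phi_1,\dots,\phi_L$ and receivers $\psi_1,\dots,\psi_L$, with $\varsigma$ the identity and drifts

$$\dot\phi_0=\omega,\qquad \dot\phi_a=\omega+\sin\!\big(\phi_0+\tfrac{2\pi a}{L}-\phi_a\big)+u_a,\qquad \dot\psi_b=\omega+\sum_{a=1}^L\gamma(\psi_b-\phi_a),$$

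$$\gamma(\Delta)=-\sin\Delta\,\Big(\frac{\sin(L\Delta/2)}{L\sin(\Delta/2)}\Big)^2 .$$

We have $\gamma(0)=0$ and $\gamma'(0)=-1$, while $\gamma$ and $\gamma'$ both vanish at $2\pi k/L$ for $0<k<L$. Hence every map $\chi$ from receivers to senders gives a locked state $\phi_a=\phi_0+2\pi a/L$, $\psi_b=\phi_{\chi(b)}$. It is stable, because in phases relative to $\phi_0$ the Jacobian is triangular with diagonal entries $-1$.

In this state $G_{ba}$ equals 1 if $a=\chi(b)$ and 0 otherwise, so (3) decouples at $v=0$. By Theorems 1 and 2, all senders can simultaneously reach their selected receivers at any rates below $\kappa_1(E_aT^2)^{1/3}$. Codes surfing on the state have rate zero to the other receivers. Multistability thus selects among $L^L$ routing patterns, including all permutations.

## VII. Discussion

In [3], communication on top of a reference trajectory is a modelling assumption. In the regime studied here it follows from optimality. It suffices for every task (Theorem 1) and is necessary for reaching the capacity of a single route (Theorem 2). The best trajectory need not be the free one, and it is found from the deterministic problem (4).

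The results concern leading order, with no rate of convergence. The codes use frequencies of order $n$, so (1) must describe the system at those frequencies. When $C^*=0$, we prove only $\log M_\varepsilon=o(n)$. Routes longer than $\ell$ that operate alongside shorter ones are likewise not resolved. For general interference patterns, Theorem 1 removes the nonlinearity but does not solve the remaining Gaussian problem.

We send the noise to zero before lengthening the window. This order keeps distinct attractors distinct. We do not treat the opposite order, in which noise itself switches states, or senders that use feedback.

## Methods

*Conventions.* The letters $c,c'$ denote positive constants independent of $\varepsilon$ and of the admissible inputs. All $o(\cdot)$ terms are uniform over messages.

A *white-noise network with drifts* $\mu_b$ is one in which receiver $b$ sees $dZ_b=\mu_b\,dt+\sqrt\varepsilon\,d\beta_b$, where $\mu_b\in L^2$ is a deterministic function of the messages. Reliability can be checked one receiver at a time, so correlations between the $\beta_b$ do not matter. Write $P_\mu$ for the law with drift $\mu$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every event $D$,

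$$P_\mu(D)^2\le P_{\mu'}(D)\,e^{\|\mu-\mu'\|^2/\varepsilon}. \tag{9}$$

*Removing the noise that circulates in the network.* Put $h_b=Q_b^{-1/2}f_{R_b}$. Let $P^u$ be the law of $Z=Q_b^{-1/2}(X-x_0)_{R_b}$ under (1), and let $\tilde P^u=P_{h_b(x^u)}$.

**Lemma 1.** *For all events $D$ and all $y>0$,*
$$P^u(D)\le e^y\tilde P^u(D)+c'e^{-cy}.$$
*The same holds with $P^u$ and $\tilde P^u$ exchanged.*

*Proof.* Let $\Pi$ be $Q_b^{-1/2}$ times the rows of $\varsigma$ indexed by $R_b$. Then $\Pi\Pi^{\mathsf T}$ is the identity, so $\beta=\Pi W$ is a standard Brownian motion. We have

$$Z=Jh_b(x^u)+\sqrt\varepsilon\,(\beta+J\zeta),\qquad \zeta=\varepsilon^{-1/2}\big(h_b(X)-h_b(x^u)\big).$$

Gronwall's inequality gives $|\zeta(t)|\le c'\sup_{s\le t}|W(s)|$. For an adapted functional of $W$ with this growth bound, the stochastic exponential is a martingale [11, Cor. 3.5.16]. Thus

$$\mathcal L=\exp\Big(-\int_0^T\zeta\cdot d\beta-\tfrac12\|\zeta\|^2\Big)$$

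is a probability density. Under the measure it defines, $\tilde W=W+J\Pi^{\mathsf T}\zeta$ is a Brownian motion, and $Z$ has law $\tilde P^u$.

A second use of Gronwall's inequality gives $\|W\|_\infty\le c'\|\tilde W\|_\infty$. Hence $\|\zeta\|^2$ has an exponential tail under both measures. Under each of them, $\log\mathcal L$ is a stochastic integral with quadratic variation $\|\zeta\|^2$, plus or minus $\frac12\|\zeta\|^2$. The probability that this integral exceeds $y/2$ in modulus while $\|\zeta\|^2\le y$ is at most $2e^{-y/8}$. So $|\log\mathcal L|>y$ has probability at most $c'e^{-cy}$ under both measures. Splitting according to this event proves the lemma. ∎

Taking $y$ to be a small multiple of $n$ shows that a sequence of codes is reliable for (1) exactly when it is reliable for the drifts $h_b(x^u)$. Taking $y$ constant shows that a receiver's success probability stays bounded away from zero in one model exactly when it does in the other.

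*The nonlinear response.* The next lemma rests on the relative-degree computation of nonlinear control theory [12].

**Lemma 2.** *For admissible $u$ and $v$, the distances $\|x^u-x^v\|_\infty$ and $\|J(u-v)\|_\infty$ agree up to constant factors, and*

$$h_b(x^u)=h_b(x^v)+J^\ell\Big[\sum_aG_{ba}(x^v)(u_a-v_a)+e\Big],\qquad \|e\|\le c'\|x^u-x^v\|_\infty .$$

*Proof.* The first claim follows from Gronwall's inequality and the identity $x^u-x^v=J[f(x^u)-f(x^v)]+J(u-v)$.

Define $H_0(x)=Q_b^{-1/2}x_{R_b}$ and $H_{m+1}=DH_m\,f$, so that $H_1=h_b$. Let $d(i)$ be the distance from node $i$ to $R_b$. We claim that

$$\partial_iH_m=Q_b^{-1/2}[Df^m]_{R_b\,i}\qquad\text{whenever }d(i)\ge m.$$

In particular, $\partial_iH_m\equiv0$ when $d(i)>m$. The claim is clear for $m=0$. If $d(i)\ge m+1$, write

$$\partial_iH_{m+1}=D(\partial_iH_m)f+\sum_k\partial_kH_m\,\partial_if_k .$$

The first term vanishes, and only nodes with $d(k)\ge m$ contribute to the second. This completes the induction.

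All sender nodes have $d(i)\ge\ell$. Therefore $\frac d{dt}H_m(x^u)=H_{m+1}(x^u)$ for $m<\ell$, and

$$\frac{d^\ell}{dt^\ell}h_b(x^u)=H_{\ell+1}(x^u)+\sum_aG_{ba}(x^u)u_a .$$

The lower derivatives at $t=0$ do not depend on $u$. The formula therefore holds with

$$e=H_{\ell+1}(x^u)-H_{\ell+1}(x^v)+\sum_a\big[G_{ba}(x^u)-G_{ba}(x^v)\big]u_a .$$

All admissible trajectories lie in one compact ball, where $H_{\ell+1}$ and $G_{ba}$ are Lipschitz. This gives the bound on $e$. ∎

*Singular values and entropy.* Write $s_1(K)\ge s_2(K)\ge\dots$ for the singular values of a compact operator. Functions act as multiplication operators. The next two lemmas are elementary cases of classical estimates [13,14].

**Lemma 3.** *For a piecewise continuous matrix function $G(t)$,*
$$k^\ell s_k(J^\ell G)\to(\Lambda/\pi)^\ell,\qquad \Lambda=\int_0^T\operatorname{tr}\big[(G^{\mathsf T}G)^{1/(2\ell)}\big]dt .$$
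*For a continuous scalar function $\theta$, we have $k^\ell s_k(\theta J^\ell-J^\ell\theta)\to0$.*

*Proof.* Finite-rank perturbations do not change these limits. On an interval of length $\tau$, the operator $J^\ell$ differs from the Fourier multiplier $(2\pi im/\tau)^{-\ell}$, $m\neq0$, by an operator with values in the polynomials of degree at most $\ell$. The multiplier has asymptotically $(\tau/\pi)s^{-1/\ell}$ singular values above $s$, as $s\to0$.

For a finite partition of $[0,T]$ into intervals, $J^\ell$ differs by finite rank from the direct sum of the corresponding operators on the pieces. This proves both claims for step functions, using the singular value decomposition of $G$ on each piece.

Changing $G$ or $\theta$ by at most $\eta$ in supremum norm adds an operator with $s_k\le c'\eta k^{-\ell}$. Apply the inequality $s_{k+m-1}(K+K')\le s_k(K)+s_m(K')$ in both directions, with $m=\lceil\delta k\rceil$. Letting $\eta\to0$ and then $\delta\to0$ gives the general case. ∎

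Call a family of subsets of $L^2$ *negligible* if it can be covered by $e^{o(n)}$ balls of radius $o(n^{-\ell})$. Since $n^{-\ell}=\sqrt{\varepsilon n}$, a shift by such a radius contributes only a factor $e^{o(n)}$ in (9).

**Lemma 4.** *The image of a bounded set is negligible under $\eta_\varepsilon J^\ell$ if $\eta_\varepsilon\to0$, and under any fixed $K$ with $s_k(K)=o(k^{-\ell})$.*

*Proof.* The image of the unit ball is covered by at most $\prod_{s_k>\varrho}(3s_k/\varrho)$ balls of radius $2\varrho$. To see this, discard the axes with $s_k\le\varrho$, take a maximal $\varrho$-separated set in the remaining ellipsoid, and compare volumes.

Put $\varrho=\delta n^{-\ell}$. In both cases, for every $\eta>0$ we have $s_k\le\eta k^{-\ell}$ beyond a fixed index once $\varepsilon$ is small. With $m=(\eta/\delta)^{1/\ell}n$, the logarithm of the product is at most

$$O(\log n)+\sum_{k\le m}\log\big(3(m/k)^\ell\big)\le O(\log n)+(\ell+\log3)\,m .$$

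Since $\eta$ is arbitrary, it is $o(n)$ for each fixed $\delta$. Now let $\delta\to0$ sufficiently slowly. ∎

*Transferring codes.* Call two systems of drifts *equivalent* if, at each receiver, their difference is a message-independent function plus an element of a negligible set. The relabelling in the next proof is a form of random binning [15].

**Lemma 5.** *(a) Consider a reliable sequence with rates $r_j$ for drifts $\mu_b$. For each sender $a$, let $\mathcal M_a$ contain at least a fraction $1/n$ of the tuples of its message values. Suppose the drifts $\mu'_b$ are equivalent to $\mu_b$ on $\prod_a\mathcal M_a$. Then for every $\delta>0$ there is a reliable sequence for $\mu'_b$ with rates $(r_j-\delta)_+$, in which sender $a$ uses only codewords indexed by $\mathcal M_a$.*

*(b) For a single receiver, the existence of a decoder with success probability $e^{-o(n)}$ is preserved under equivalence.*

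*Proof.* (a) Restricting to $\prod_a\mathcal M_a$ multiplies the error probability by at most a power of $n$. In the new network, each receiver subtracts the fixed function and each center of the cover in turn, and runs its old decoder. This produces a list of $e^{o(n)}$ values for each intended message. By (9) and Jensen's inequality, the true value is missing with exponentially small probability when the tuple is uniform on $\prod_a\mathcal M_a$.

To resolve the lists, give message $j$ a new set of $M_j'=\lceil e^{(r_j-\delta)n}\rceil$ values. Attach to each new value a sequence of $\lceil n^2\rceil$ labels, drawn independently and uniformly from the old values.

Sender $a$ finds the first position at which the labels of its messages form a tuple in $\mathcal M_a$, and sends that tuple's codeword. No such position exists with probability at most $(1-1/n)^{n^2}\le e^{-n}$, and in that case it uses any element of $\mathcal M_a$. Otherwise the chosen tuple is uniform on $\mathcal M_a$, independently across senders.

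A receiver outputs a new value that has a label on its list. The labels of wrong values are independent of the received signal. Hence some wrong value qualifies with probability at most

$$(M_j'-1)\lceil n^2\rceil e^{o(n)}/M_j\le e^{-\delta n+o(n)}.$$

The expected error is exponentially small, so some fixed choice of labels gives a reliable sequence.

(b) Subtract the fixed function and a uniformly chosen center, then decode. By (9) and Jensen's inequality, the new success probability is at least $e^{-o(n)}$ times the square of the old one. Some fixed center does at least as well. ∎

*Proof of Theorem 1.* A closed ball of $L^2$ is compact in the metric $\|J(u-v)\|_\infty$, and this metric induces the weak topology on it.

We first *localize* a sequence of codes. Pass to a subsequence along which the distribution of each sender's codeword converges, and choose a point in the support of the limit. Every neighborhood of this point eventually has mass bounded away from zero. A diagonal argument gives sets $\mathcal M_a$ of density at least $1/n$ whose codewords converge to the point, uniformly in the metric.

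Take a reliable sequence for (1). By Lemma 1 it is reliable for the drifts $h_b(x^u)$. Localize it at $v=(v_a)$. If it already surfs on some $v$, use that $v$ and all tuples. On $\mathcal M_a$, weak convergence gives

$$\|u_a-v_a\|^2=\|u_a\|^2-\|v_a\|^2+o(1)\le E_a-\|v_a\|^2+o(1).$$

Let $w_a$ be the radial projection of $u_a-v_a$ onto the energy ball in (3). The projection moves it by $o(1)$ in norm. By Lemma 2, $h_b(x^u)$ differs from the drift in (3) by $h_b(x^v)+J^\ell e$ with $\|e\|=o(1)$. Lemmas 4 and 5(a) show that the rate vector belongs to $\mathcal R_{\rm G}(v)$. Hence $\mathcal R(v)\subset\mathcal R_{\rm G}(v)$, and $\mathcal R$ lies in the closure of $\bigcup_v\mathcal R_{\rm G}(v)$.

Conversely, take a reliable sequence for (3), and localize it at $(w_a^*)$. On the localized sets,

$$\|v_a+w_a-w_a^*\|^2=\|v_a\|^2+\|w_a\|^2-\|w_a^*\|^2+o(1)\le E_a+o(1).$$

Let $u_a$ be the radial projection of $v_a+w_a-w_a^*$ onto the admissible ball. Then $\|J(u-v)\|_\infty\to0$. By Lemmas 2 and 4, the drifts $h_b(x^u)$ are equivalent to those of (3). Lemmas 5(a) and 1 give a reliable sequence for (1) that surfs on $v$, with arbitrarily small loss of rate. Thus $\mathcal R_{\rm G}(v)\subset\mathcal R(v)\subset\mathcal R$. ∎

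*The Gaussian channel.* The next lemma is classical water-filling [8,16], with the error bounds we need.

**Lemma 6.** *Let $k^\ell s_k(K)\to(\Lambda/\pi)^\ell$, and put $C=\kappa_\ell(E\Lambda^{2\ell})^{1/(2\ell+1)}$. Consider the channel with drift $Kw$, where $\|w\|^2\le E$.*

*(a) For every rate below $C$, codes with exponentially small error exist for all small $\varepsilon$.*

*(b) Codes with success probability $e^{-o(n)}$ satisfy $\log M\le(C+o(1))n$.*

*Proof.* In the singular bases of $K$, the informative coordinates are $z_k=m_k+\xi_k$. Here $m_k=\varepsilon^{-1/2}s_kw_k$, and the $\xi_k$ are independent standard normal variables. For $B>0$ put

$$\nu=B^{2\ell}/n,\qquad V_k=\max\{1,\nu s_k^2/\varepsilon\}.$$

Since $\nu/\varepsilon=(Bn)^{2\ell}$, only $O(n)$ of the $V_k$ exceed 1. Riemann sums give

$$\frac1{2n}\sum_k\log V_k\to\frac{\ell B\Lambda}{\pi},\qquad \nu\sum_k(1-V_k^{-1})\to\frac{2\ell B^{2\ell+1}\Lambda}{(2\ell+1)\pi}.$$

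Suppose $E\Lambda>0$, and choose $B$ so that the second limit equals $E$. The first limit is then $C$.

Let $q$ be the law under which the $z_k$ are independent $N(0,V_k)$. The log-likelihood ratio of input $w$ against $q$ is

$$\iota(w,z)=\tfrac12\sum\log V_k+\tfrac12\sum\frac{m_k^2}{V_k}+\sum\frac{m_k\xi_k}{V_k}-\tfrac12\sum(1-V_k^{-1})\xi_k^2 .$$

The second term is at most $\|w\|^2/(2\nu)$, with equality if $w$ is supported where $V_k>1$. The third is centered Gaussian with variance $O(n)$. The fourth involves $O(n)$ independent squares with bounded weights. So for every $\delta>0$, outside an event of exponentially small probability,

$$\iota\le Cn+\frac{\|w\|^2-E}{2\nu}+\delta n. \tag{10}$$

In the case of equality just mentioned, the reverse bound also holds, with $-\delta n$ in place of $\delta n$.

(b) The decoding sets are disjoint, so their $q$-probabilities sum to at most 1. By (10), the success probability is at most $e^{-cn}+e^{(C+\delta)n}/M$. This proves (b) when $E\Lambda>0$. The case $E=0$ is trivial. If $\Lambda=0$, the same argument with arbitrary $B$ bounds the rate by $E/(2B^{2\ell})$, and we let $B\to\infty$.

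(a) Use the construction with a slightly smaller budget $E'$, whose value $C'$ still exceeds the rate. Draw the codewords independently, with independent coordinates $w_k\sim N(0,\nu(1-V_k^{-1}))$. The output then has law $q$, and $\|w\|^2$ concentrates exponentially at $E'$.

Except with exponentially small probability, the transmitted codeword respects the budget $E$ and has $\iota>(C'-\delta)n$. An independent codeword passes this threshold with probability at most $e^{-(C'-\delta)n}$, because $\mathbb E_w\,e^{\iota(w,z)}=1$. For small $\delta$, threshold decoding therefore has exponentially small expected error. Sending 0 in place of any codeword that violates the budget preserves this bound. ∎

*Proof of Theorem 2.* Part (i) follows from Theorem 1 and Lemmas 3 and 6.

The codes of Lemma 6(a) exist for all small $\varepsilon$. So the proof of Theorem 1 produces, inside every sequence $\varepsilon\to0$, a subsequence of reliable codes surfing on $v$ at any rate below $C(v)$. This proves the lower bounds in (ii) and (iv).

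The functional $\Lambda$ is weakly continuous on the admissible ball, and the norm is weakly lower semicontinuous. Hence $C$ is upper semicontinuous and attains its maximum on every nonempty weakly closed set $F$ of admissible inputs. We claim that codes with codewords in $F$ and success probability bounded away from zero satisfy

$$\limsup n^{-1}\log M\le\max_FC. \tag{11}$$

Pass to a subsequence realizing the limit superior. By Lemma 1, the success probability for the drifts $h_b(x^u)$ is at least some $p'>0$. At least a fraction $p'/2$ of the messages have individual success probability at least $p'/2$. Localize these messages at some $v\in F$, which reduces $\log M$ by $O(\log n)$. As in the proof of Theorem 1, their drifts are equivalent to those of a code for (3). Lemmas 5(b) and 6(b) bound the rate by $C(v)$, proving (11).

Taking $F$ to be the whole ball, or the set of admissible $u$ with $x^u\in\mathcal A$, proves the upper bounds in (ii) and (iv).

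For (iii), let $F$ consist of the admissible inputs whose trajectories are at distance at least $\delta$ from every optimal trajectory. If $F$ is nonempty, then $\max_FC<C^*$. A nonvanishing fraction of codewords in $F$ would form a code with vanishing error and rate $C^*$, contradicting (11). ∎

*Proof of Theorem 3.* By Theorem 1 we may work with (3). Write $\alpha=1/(2\ell+1)$.

For achievability, support each route's input on its own set of the partition. Let $\mathcal P$ be the finite-dimensional space of functions that are polynomials of degree less than $\ell$ on each interval of the partition. To decode the route with set $I$ and gain $g$, project the observation onto the functions that are supported in $I$ and orthogonal to $\mathcal P$.

This projection removes the other routes' signals, which are piecewise polynomial on $I$. It changes $J^\ell g\mathbf 1_I$ only by finite rank. Lemmas 3 and 6(a) give each route the rate corresponding to $\Lambda=\int_I|g|^{1/\ell}$, and this yields (6). For (7), divide the energy in proportion to these integrals, and choose fine partitions so that their sum approaches $\int\max_b|g_b|^{1/\ell}$.

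For the converse in (i), omit from the following sums any sender with $E_a'=0$ or $g_a\equiv0$, since it contributes no signal. If none remain, the rate is zero. Otherwise maximize

$$\Phi=\sum_a(E_a')^\alpha\Lambda_a^{1-\alpha},\qquad \Lambda_a=\int\theta_a|g_a|^{1/\ell}dt,$$

over measurable $\theta_a\ge0$ with $\sum_a\theta_a=1$. The maximum exists by weak-\* compactness. Interval partitions are weak-\* dense, so (6) equals $\kappa_\ell\Phi$ at a maximizer. There all $\Lambda_a$ are positive, because $\Lambda^{1-\alpha}$ has infinite slope at zero.

Put $\lambda_a=(E_a'/\Lambda_a)^\alpha$ and $\bar g=\max_a\lambda_a^\ell|g_a|$. The first-order condition says that, almost everywhere, $\theta_a>0$ only where $\lambda_a|g_a|^{1/\ell}$ is maximal among the senders. Hence

$$\int\bar g^{1/\ell}dt=\sum_a\lambda_a\Lambda_a=\Phi .$$

Given a reliable sequence, subtract from each codebook its mean. The receiver can compensate for this shift, and the mean energies do not increase. The drift is now $J^\ell(\bar g\bar w)$, where $\bar w=\sum_a(g_a/\bar g)w_a$ and $0/0=0$. The $w_a$ are independent and centered, so

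$$\mathbb E\|\bar w\|^2\le\sum_a\lambda_a^{-2\ell}E_a'=\Phi .$$

By Markov's inequality, at least a fraction $\delta/(1+\delta)$ of all message tuples satisfy $\|\bar w\|^2\le(1+\delta)\Phi$. These tuples form a single code for $K=J^\ell\bar g$ with vanishing error. Lemma 6(b) bounds the total rate by $\kappa_\ell(1+\delta)^\alpha\Phi$. Let $\delta\to0$.

For the converse in (ii), put $\bar g=\delta+\max_b|g_b|$ and $\theta_b=g_b/\bar g$. By Lemmas 3 and 4, the drifts $J^\ell(g_bw)$ are equivalent to $\theta_bJ^\ell(\bar gw)$. Lemma 5(a) transfers any reliable sequence to the latter drifts with arbitrarily small loss of rate.

An observer of $d\bar Z=J^\ell(\bar gw)\,dt+\sqrt\varepsilon\,d\beta$ can simulate receiver $b$ by forming

$$\theta_b\,d\bar Z+\sqrt{\varepsilon(1-\theta_b^2)}\,d\beta_b',$$

with $\beta_b'$ an independent Brownian motion. This observer decodes all messages. Lemma 6(b) with $K=J^\ell\bar g$, followed by $\delta\to0$, gives (7). ∎

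*Proof of Corollary 4.* We apply Theorem 2(iv). Along a trajectory confined to $I$, the integral $\int\bar\gamma(\Delta)\dot\Delta\,dt$ is bounded independently of $T$. Therefore

$$\|v\|^2=\int_0^T\big(\dot\Delta-\bar\gamma(\Delta)\big)^2dt\ge\int_0^T\bar\gamma(\Delta)^2dt-c' .$$

Taking $\rho$ to be the normalized occupation measure of $\Delta$ gives the upper bound in (8).

For the lower bound, approximate $\rho$ by a finitely supported measure in the interior of $I$. Hold $\Delta$ at each atom for the corresponding fraction of the time, using $v=-\bar\gamma(\Delta)$. Moving between the atoms costs bounded time and energy. This proves (8).

As $P\to0$, measures with $\int\bar\gamma^2d\rho\le P$ concentrate at $\Delta_*$. Together with the choice $\rho=\delta_{\Delta_*}$, this gives the first asymptotic formula.

In the second case put $\lambda=|\gamma''(-\Delta_*)/\bar\gamma'(\Delta_*)|$. Taylor expansion gives $g=\lambda|\bar\gamma|+O(\bar\gamma^2)$ on $I$. With $P'=\int\bar\gamma^2d\rho\le P$, the bracket in (8) is at most

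$$(P-P')\big(\lambda\sqrt{P'}+c'P'\big)^2\le(1+o(1))\,\lambda^2P^2/4 .$$

A point mass at a point with $\bar\gamma^2=P/2$ attains this bound asymptotically. ∎
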